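# Exact Incentive Bounds for the Random Assignment Problem with Submodular Constraints on Goods

Claude

*Autonomous unpublished manuscript*

Fujishige, Sano, and Zhan (2018) extended the probabilistic serial (PS) mechanism to multi-unit demands and polymatroidal supplies. They proved that truthful reporting is a weak Nash equilibrium when no good has exactly one consumer, and that the mechanism is weakly strategy-proof for unit demands and matroids. These guarantees exclude only misreports that improve an allocation in the sense of stochastic dominance.

We strengthen both to a bound on expected utility that holds at every profile. For an agent with nonnegative additive utilities, let $\lambda$ be the largest ratio of the utility of a good to that of its predecessor in her ranking. Let $\sigma\le 1$ be her largest share of the demand competing for a pool of scarce goods. The results are as follows.

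1. No misreport multiplies her utility by more than $\max\{1,\lambda+\sigma\}$. This bound and a companion bound on the additive gain are tight, in the worst case over problems, for every utility vector and every rational $\sigma\in(0,1]$.
2. Consider the unit-demand problems whose positive marginal ranks are at least an integer $q\ge1$. Truth-telling is dominant for her in all of them if and only if $\lambda\le q/(q+1)$. This replaces a sufficient condition of Nguyen (2026) by an exact one.
3. On that class of problems, no ordinally efficient and envy-free ordinal mechanism makes truth-telling dominant for any further utility vector.

Additional Key Words and Phrases: Random assignment, probabilistic serial mechanism, polymatroids, incentive ratio, partial strategy-proofness

## 1 INTRODUCTION

The probabilistic serial (PS) mechanism of Bogomolnaia and Moulin [2] assigns indivisible goods by letting all agents simultaneously eat probability shares of their favorite available goods. Fujishige, Sano, and Zhan [5] extended it to integer demands and to supplies that range over the bases of an integral polymatroid. The extension remains ordinally efficient and envy-free, and they proved two theorems on its incentives.

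- The truthful solution is a weak Nash equilibrium if no good has exactly one consumer [5, Theorem 6.3].
- The mechanism is weakly strategy-proof for unit demands and matroidal supplies [5, Theorem 6.5].

Neither theorem tells an agent with given utilities whether lying pays, or by how much. The strongest answer that we know of is due to Nguyen [10]. Suppose that demands are unit and all positive marginal ranks are at least $q$. He shows that truth-telling is dominant if $U/g\le q+1$, where $U$ is the range of the agent's utilities down to an outside option and $g$ is their smallest gap. This condition can hold only for agents with at most $q+1$ acceptable goods, which means two goods in the case of a matroid.

In this paper we determine the worst-case value of manipulation for each utility vector $u_1\ge\dots\ge u_m\ge0$. Two parameters are involved. The *decay ratio* $\lambda(u)$ is the largest ratio $u_{k+1}/u_k$. The *share* $\sigma_i\in[0,1]$, defined in Section 4.3 from the truthful solution, compares the demand of agent $i$ with that of her competitors for scarce goods. We prove the following.

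1. For all problems in the model of [5], with no condition on the profile, a misreport multiplies the utility of agent $i$ by at most
$$\max\{1,\ \lambda(u)+\sigma_i\}.$$
We also bound the additive gain (Theorem 5.5). The hypothesis of either incentive theorem of [5] implies $\sigma_i<1$, and both theorems follow (Corollaries 5.6 and 5.7).
2. Both bounds are tight, as suprema over problems, for every utility vector and every positive rational share (Theorem 6.1). Over unit-demand problems with positive marginal ranks at least $q$, the worst-case ratio and gain are exactly
$$\max\Big\{1,\ \lambda(u)+\frac1{q+1}\Big\}\qquad\text{and}\qquad \Gamma_q(u)=\frac{1}{q+2}\max_k\big((q+1)u_{k+1}-q\,u_k\big)^+ ,\tag{1}$$
where $z^+=\max\{z,0\}$. For example, a unit-demand agent whose utilities at least halve at each step cannot gain under any integral polymatroid, however many goods there are.
3. On the same class of unit-demand problems, every ordinally efficient and envy-free ordinal mechanism has worst-case gain at least $\Gamma_q(u)/2$, for each $u$ (Theorem 6.2). So among these mechanisms, PS is truthful throughout the class for the largest possible set of utility vectors.

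The rest of the paper proceeds as follows. Section 2 illustrates the two parameters. Section 3 collects facts on polymatroids, and Section 4 describes the model and earlier results. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 2 MOTIVATION AND EXAMPLES

A typical manipulation postpones a favorite good that few others want, in order to eat a contested good first. Its value depends on how close the two utilities are and on how much of the favorite good is lost meanwhile.

*Example 2.1.* There are $n\ge4$ unit-demand agents and $n$ goods in unit supply. Agent 1 ranks $a$ first and $b$ second, agent 2 ranks $a$ first, and the others rank $b$ first and $a$ last. When truthful, agent 1 receives $1/2$ of $a$ and none of $b$. If she exchanges $a$ and $b$ in her report, she receives $s=1/(n-1)$ of $b$ and $(1-s)/2$ of $a$. Her utility from these two goods changes by $s\,(u(b)-u(a)/2)$. Thus she obtains two units of $b$ for each unit of $a$ that she gives up. We shall see that a unit-demand agent never obtains a better rate.

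*Example 2.2 (Kojima [6]).* Two agents of demand two divide goods $a,b,c,e$ in unit supply. Their rankings are $a\succ b\succ c\succ e$ and $b\succ c\succ a\succ e$. Agent 1 receives $(1,0,\frac12,\frac12)$, and by exchanging $a$ and $b$ she receives $(1,\frac12,0,\frac12)$. Nobody competes with her for $a$, so postponing it costs nothing. Here her share is one.

*Example 2.3.* Consider the matroid on $\{a,b,c\}$ with bases $\{a,c\}$ and $\{b,c\}$. Two unit-demand agents rank $a\succ b\succ c$ and $b\succ a\succ c$. Goods $a$ and $b$ run out together at time $1/2$. Each has a single consumer, but the two consumers draw on one unit of supply. For this reason we measure competition on sets of goods. Both shares will be $1/2$ in this example.

## 3 DEFINITIONS AND PRELIMINARIES

We refer to [4] for polymatroid theory. Let $E$ be a set of $m$ goods. Write $x(X)=\sum_{e\in X}x(e)$ and $X+e=X\cup\{e\}$. An *integral polymatroid* $(E,\rho)$ is given by a monotone submodular function $\rho:2^E\to\mathbb Z_{\ge0}$ with $\rho(\emptyset)=0$. Its independence polytope and base polyhedron are
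$$\mathrm P_+(\rho)=\{x\in\mathbb R^E_{\ge0}\mid x(X)\le\rho(X)\ (\forall X\subseteq E)\},\qquad \mathrm B(\rho)=\{x\in \mathrm P_+(\rho)\mid x(E)=\rho(E)\}.$$

A set $X$ is *tight* for $x\in\mathrm P_+(\rho)$ if $x(X)=\rho(X)$. Tight sets are closed under union, and the largest one is denoted by $\mathrm{sat}(x)$. A *flat* is a set $F$ with $\rho(F+e)>\rho(F)$ for all $e\notin F$. The set $\mathrm{sat}(x)$ is a flat, because adding an element that does not raise the rank keeps a set tight.

We put
$$\Delta(\rho)=\min\{\rho(X+e)-\rho(X)\mid \rho(X)<\rho(X+e)<\rho(E)\},\tag{2}$$
with $\min\emptyset=+\infty$. This is at least the smallest positive marginal rank, which is the parameter used in [10]. In particular $\Delta(\rho)\ge1$.

The *greedy vector* $x^\pi$ of a linear ordering $\pi$ of $E$ is given by $x^\pi(e)=\rho(X+e)-\rho(X)$, where $X$ is the set of predecessors of $e$. We use the standard description of the faces of a base polyhedron.

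**THEOREM 3.1** ([3], [4, Chapter II]). *If every member of a chain $\mathcal C\subseteq 2^E$ is tight for $x\in\mathrm B(\rho)$, then $x$ is a convex combination of greedy vectors of orderings in which every member of $\mathcal C$ is an initial segment.*

The next lemma is a form of the familiar substitutes property of greedy vectors.

**LEMMA 3.2.** *Let $A\subseteq E$, and let $\pi,\bar\pi$ be orderings. Suppose that whenever $f\notin A$ precedes $e\in A$ in $\pi$, it also does so in $\bar\pi$. Then $x^{\bar\pi}(A)\le x^\pi(A)$.*

(Proof) Transform $\pi$ into $\bar\pi$ by adjacent transpositions, each of which reverses a pair on which $\pi$ and $\bar\pi$ disagree. A transposition changes only the two coordinates concerned and preserves their sum. By submodularity, the coordinate of the element that moves later does not increase. If exactly one of the two elements lies in $A$, the hypothesis says that it is the one that moves later. Hence the sum over $A$ never increases. $\square$

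## 4 DESCRIPTION OF THE PROBLEM

### 4.1 Model and mechanism

The model is that of [5]. The set of agents is $N=\{1,\dots,n\}$, where $n\ge2$. Agent $i$ has a demand $d(i)\in\mathbb Z_{>0}$ and a strict ranking $\succ_i$ of $E$. The supply is an integral polymatroid with $0<\rho(E)\le d(N)$. An *expected allocation* is a nonnegative $N\times E$ matrix $P$ whose rows satisfy $P_i(E)\le d(i)$ and $\sum_iP_i\in\mathrm B(\rho)$. Every such matrix is realized by a lottery [5, Corollary 4.2]. An *ordinal mechanism* selects an expected allocation from these data.

The PS mechanism runs from time $0$ to time
$$T=\rho(E)/d(N)\le1.$$
Let $x_s\in\mathrm P_+(\rho)$ be the total consumption up to time $s$. At time $s<T$, each agent $i$ eats her best good outside $S_s=\mathrm{sat}(x_s)$ at rate $d(i)$. The amounts eaten form the *PS solution* $P$. We write $x=x_T=\sum_iP_i$.

Let $t(e)$ be the first time $s$ with $e\in S_s$, so that $S_s=\{e\mid t(e)\le s\}$. Three facts are immediate.

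- **(F1)** Each $S_s$ is a flat. It is tight for $x$, since its goods are not eaten after time $s$.
- **(F2)** If agent $j$ eats $e$ at time $s$ and $f\succ_j e$, then $t(f)\le s<t(e)$.
- **(F3)** If $X$ is a nonempty initial segment of $\succ_j$, then agent $j$ eats from $X$ exactly during $[0,\max_{e\in X}t(e))$.

Problems with an *outside option* are included. Given an integral polymatroid rank function $r$ on the ordinary goods, add a good $o$. Put $\rho(X)=d(N)$ if $o\in X$, and $\rho(X)=\min\{r(X),d(N)\}$ otherwise. Then $T=1$, the good $o$ is available throughout, and $\Delta(\rho)$ is at least the smallest positive marginal rank of $r$. With unit demands this is the polymatroid model of [10]. When $r$ is modular we speak of *independent supplies*.

### 4.2 Stochastic dominance and utilities

Let $e_1\succ_i\dots\succ_i e_m$ be the ranking of agent $i$, and put $E_k=\{e_1,\dots,e_k\}$ and $E_0=\emptyset$. We write $y\succeq_i^{\rm sd}y'$ if $y(E_k)\ge y'(E_k)$ for all $k$.

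An expected allocation $P$ is *ordinally efficient* if no other expected allocation $P'$ satisfies $P'_i\succeq_i^{\rm sd}P_i$ for all $i$. It is *envy-free* if $P_i/d(i)\succeq_i^{\rm sd}P_j/d(j)$ for all $i,j$. The PS solution has both properties [5, Theorems 5.1 and 5.2].

The solution $P$ is a *weak Nash equilibrium* if no agent $i$ can report another ranking and obtain a row $\bar P_i\ne P_i$ with $\bar P_i\succeq_i^{\rm sd}P_i$. The mechanism is *weakly strategy-proof* if this holds at every profile.

A *utility* of agent $i$ is a vector $u\in\mathbb R^E$ whose values $u_k=u(e_k)$ satisfy $u_1\ge\dots\ge u_m\ge0$. She values a row $y$ at $u\cdot y$. We put $u_{m+1}=0$ and define, for $\sigma\in[0,1]$,
$$\lambda(u)=\min\{\lambda\ge0\mid u_{k+1}\le\lambda u_k\ (\forall k)\},\qquad \varepsilon_\sigma(u)=\max_k\big(u_{k+1}-(1-\sigma)u_k\big)^+.\tag{3}$$

Under PS her row sums to $d(i)T$ whatever she reports. Hence we may normalize $u_m=0$ when asking whether she can gain. With an outside option we may instead normalize $u(o)=0$ and raise all negative values to zero. Raising them leaves her truthful utility unchanged and can only increase her utility from a misreport. Our upper bounds therefore need no assumption on the values of unacceptable goods.

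### 4.3 The share of an agent

Fix the truthful solution $P$. A good $e$ is *scarce* if $t(e)<T$. A *pool* is a set $C$ of scarce goods with $x(C)\ge\Delta(\rho)$. Let $N_P(C)=\{j\mid P_j(C)>0\}$, and write $N_P(e)$ for $N_P(\{e\})$. The *share* of agent $i$ is
$$\sigma_i=\max\Big\{\frac{d(i)}{d(N_P(C)\cup\{i\})}\ \Big|\ C\text{ is a pool}\Big\},\tag{4}$$
with $\sigma_i=0$ if there is no pool. It can be bounded either from the solution or from the supply alone.

**LEMMA 4.1.**

(a) *If $d(N_P(e)\setminus\{i\})\ge w\ge0$ for every scarce good $e$ with $N_P(e)\neq\emptyset$, then $\sigma_i\le d(i)/(d(i)+w)$.*

(b) *If $\Delta(\rho)\ge q$ for a positive integer $q$, then $\sigma_i\le d(i)/(\lfloor q/T\rfloor+1)$ at every profile.*

(Proof) Let $C$ be a pool. Since $x(C)>0$, it contains a scarce good that has a consumer, and (a) follows. All of $C$ runs out before time $T$, so $q\le x(C)<T\,d(N_P(C))$. As $d(N_P(C))$ is an integer, it is at least $\lfloor q/T\rfloor+1$. This gives (b). $\square$

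### 4.4 Brief historical remarks

For independent supplies, the weak strategy-proofness of PS [2] has been strengthened in three directions.

(a) *Steep utilities.* Schulman and Vazirani [12] proved strategy-proofness under lexicographic preferences when no demand exceeds any supply. The adaptation to polymatroids is left open in [5, footnote 8]. Balbuzanov [1] proved the related property of convex strategy-proofness. Mennle and Seuken [9] call a mechanism *$r$-partially strategy-proof* if truth-telling is dominant for all strict utilities with $u_m=0$ and $\lambda(u)\le r$. They show that PS has this property for some $r>0$ depending on the setting, and report that $r=1/2$ works in the model of [2] with four or five agents.

(b) *Large supplies.* Kojima and Manea [7] proved that truth-telling is dominant once every supply exceeds a constant multiple of the ratio of the utility range to the smallest utility gap.

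(c) *Incentive ratios.* Wang, Wei, and Zhang [13] proved that in the model of [2] a misreport multiplies utility by at most $3/2$, and that this is tight. Li, Sun, and Xing [8] obtained the tight ratio $2-2^{1-n}$ for equal eating rates and arbitrarily many goods.

Among constrained models, Sandholtz and Tai [11] proved weak strategy-proofness for unit demands with lower and upper quotas on goods, which define a special base polyhedron. The closest work is that of Nguyen [10], who extended (b) to polymatroids. Besides the condition $U/g\le q+1$, he bounds the gain by $(U/(q+1)-g)^+$. He also shows that no ordinally efficient and envy-free ordinal mechanism admits a larger threshold on $U/g$.

Our Lemmas 5.1 and 5.2 follow an idea in [10], which has a single-good precursor in [5, Lemmas 6.1 and 6.2]. The goods delayed by a misreport do not gain total supply, while the other agents consume more of them. The new step is to cut off this set of goods at the time when the agent's $k$ best goods run out, separately for each $k$. This lets us bound her gains by her losses and holdings of *strictly better* goods.

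## 5 BOUNDS ON MANIPULATION

Fix an agent $i$ and a misreport. A bar marks quantities in the run with the misreport, in which all other reports are unchanged. The goods $e_k$ and the sets $E_k$ refer to her true ranking. Put $y=P_i$ and $\bar y=\bar P_i$, and let $\sigma$ be any number with $\sigma_i\le\sigma\le1$.

### 5.1 Lemmas

For $\tau\in[0,T]$, consider the goods that run out by time $\tau$ in the truthful run and are delayed by the misreport:
$$A_\tau=\{e\in E\mid t(e)\le\tau,\ t(e)<\bar t(e)\}.$$

**LEMMA 5.1.** *We have $\bar x(A_\tau)\le x(A_\tau)$.*

(Proof) By (F1) and Theorem 3.1, $x$ is a convex combination of vectors $x^\pi$ with $t$ nondecreasing along $\pi$. Likewise, $\bar x$ is a convex combination of vectors $x^{\bar\pi}$ with $\bar t$ nondecreasing along $\bar\pi$.

Take any such $\pi$ and $\bar\pi$, and let $f\notin A_\tau$ precede $e\in A_\tau$ in $\pi$. Then $t(f)\le t(e)\le\tau$. Since $f\notin A_\tau$, we get
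$$\bar t(f)\le t(f)\le t(e)<\bar t(e).$$
So $f$ precedes $e$ in $\bar\pi$, and Lemma 3.2 gives $x^{\bar\pi}(A_\tau)\le x^\pi(A_\tau)$. Averaging over $\pi$ and $\bar\pi$ proves the claim. $\square$

**LEMMA 5.2.** *For each $j\ne i$ we have $\bar P_j(A_\tau)\ge P_j(A_\tau)$. If $P(j,e)>0$ for a good $e$ with $t(e)\le\tau<\bar t(e)$, then*
$$\bar P_j(A_\tau)\ge P_j(A_\tau)+d(j)\,(\bar t(e)-\tau).$$

(Proof) Suppose that $j$ eats $a\in A_\tau$ at time $s$ in the truthful run. Then $s<t(a)\le\tau$ and $s<\bar t(a)$. So $a$ is available at time $s$ in the barred run, where $j$ eats either $a$ or some $f\succ_j a$. In the latter case (F2) gives $t(f)\le s<\bar t(f)$, whence $f\in A_\tau$. Thus, whenever $j$ eats from $A_\tau$ in the truthful run, she also does so in the barred run. This proves the first inequality, using only times before $\tau$.

Now let $e$ be as in the statement, and let $\tau\le s<\bar t(e)$. At time $s$ in the barred run, $j$ eats a good $f$ that equals $e$ or is better than $e$. Since $P(j,e)>0$, (F2) gives $t(f)\le t(e)\le\tau\le s<\bar t(f)$. Hence $f\in A_\tau$, and these times contribute the additional term. $\square$

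Define the cumulative holdings, gains, and losses of agent $i$ by
$$M_k=y(E_k),\qquad G_k=\sum_{e\in E_k}(\bar y(e)-y(e))^+,\qquad L_k=\sum_{e\in E_k}(y(e)-\bar y(e))^+ .$$
Her net gain on $E_k$ is $D_k=G_k-L_k=\bar y(E_k)-y(E_k)$.

**LEMMA 5.3.** *For $k=1,\dots,m$,*
$$(1-\sigma)D_k\le\sigma L_k\qquad\text{and}\qquad D_k\le\sigma M_{k-1}.\tag{5}$$

(Proof) We may assume $D_k>0$. Put
$$\tau=\max_{e\in E_k}t(e),\qquad S=S_\tau,\qquad \theta=\max_{e\in S}\bar t(e).$$
By (F3), $M_k=d(i)\tau$. Since $E_k\subseteq S$, no good of $E_k$ is eaten after time $\theta$ in the barred run. Hence $\bar y(E_k)\le d(i)\theta$, and
$$\theta-\tau\ge D_k/d(i)>0.\tag{6}$$
In particular $\tau<T$, so all goods of $S$ are scarce.

(I) We first show that $C=\{e\in S\mid \bar t(e)=\theta\}$ is a pool. The set $F=\{e\in E\mid\bar t(e)<\theta\}$ equals $\bar S_s$ for $s$ slightly below $\theta$. So it is a flat, and it contains $S\setminus C$. For any $e\in C$, submodularity gives
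$$\rho((S\setminus C)+e)-\rho(S\setminus C)\ge\rho(F+e)-\rho(F)>0 .$$
Moreover, $\rho((S\setminus C)+e)\le\rho(S)=x_\tau(S)\le\tau\,d(N)<\rho(E)$. By (2), the marginal rank on the left of the display is at least $\Delta(\rho)$. Since $S$ is tight for $x$,
$$x(C)=\rho(S)-x(S\setminus C)\ge\rho(S)-\rho(S\setminus C)\ge\Delta(\rho).$$

(II) Put $w=d(N_P(C)\setminus\{i\})$. By (I) and (4) we have $d(i)/(d(i)+w)\le\sigma$, that is, $\sigma w\ge(1-\sigma)d(i)$.

Apply the second part of Lemma 5.2 to the agents of $N_P(C)\setminus\{i\}$, and the first part to the remaining agents other than $i$. Together with Lemma 5.1 and (6), this yields
$$y(A_\tau)-\bar y(A_\tau)=x(A_\tau)-\bar x(A_\tau)+\sum_{j\ne i}\big(\bar P_j(A_\tau)-P_j(A_\tau)\big)\ge w(\theta-\tau)\ge\frac{wD_k}{d(i)} .$$

In the truthful run, agent $i$ eats only from $E_k$ before time $\tau$, and nothing from $S$ afterwards. So $y$ vanishes on $A_\tau\setminus E_k$. With $A=A_\tau\cap E_k$ we obtain
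$$(1-\sigma)D_k\le\sigma\,\big(y(A)-\bar y(A)\big).\tag{7}$$
As $y(A)-\bar y(A)\le L_k$, the first inequality of (5) follows.

(III) Put $A'=E_k\setminus A$, and let $\ell\in\{k-1,k\}$. If $A\subseteq E_\ell$, then $y(A)\le M_\ell$. If $A'\subseteq E_\ell$, then each $e\in A'$ satisfies $\bar t(e)\le t(e)\le M_\ell/d(i)$, and so $\bar y(A')\le M_\ell$.

Both sets lie in $E_k$, and the one that misses $e_k$ lies in $E_{k-1}$. Therefore
$$y(A)+\bar y(A')\le M_k+M_{k-1}.$$
Since $\bar y(A)+\bar y(A')=M_k+D_k$, this says that $y(A)-\bar y(A)\le M_{k-1}-D_k$. Substitution in (7) gives $D_k\le\sigma M_{k-1}$. $\square$

**LEMMA 5.4.** *For every $\lambda\in[1-\sigma,1]$ and $k=1,\dots,m$,*
$$\lambda G_k\le L_{k-1}+(\lambda+\sigma-1)M_{k-1}.\tag{8}$$

(Proof) The right-hand side is nonnegative and nondecreasing in $k$. It therefore suffices to consider indices $k$ at which $G_k$ increases. For these we have $L_k=L_{k-1}$ and $G_k=D_k+L_{k-1}$, so (5) becomes
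$$(1-\sigma)G_k\le L_{k-1},\qquad G_k\le L_{k-1}+\sigma M_{k-1}.$$
These are the cases $\lambda=1-\sigma$ and $\lambda=1$ of (8). Both sides of (8) are affine in $\lambda$, so it holds on the whole interval. $\square$

### 5.2 The main theorem

**THEOREM 5.5.** *Let $P$ be the PS solution of any problem of Section 4.1. Let $i$ be an agent with utility $u$, and let $\sigma_i\le\sigma\le1$. The solution $\bar P$ obtained from any misreport of agent $i$ satisfies*
$$u\cdot\bar P_i\le\max\{1,\ \lambda(u)+\sigma\}\;u\cdot P_i,\tag{9}$$
$$u\cdot\bar P_i-u\cdot P_i\le\frac{d(i)T}{1+\sigma}\,\varepsilon_\sigma(u).\tag{10}$$

(Proof) Take any $\lambda>0$ with $\max\{\lambda(u),1-\sigma\}\le\lambda\le1$. Define the nonnegative vector
$$z=(y-\bar y)^++(\lambda+\sigma-1)\,y,$$
where positive parts are taken coordinatewise. Lemma 5.4 states that $\lambda G_k\le z(E_{k-1})$. Multiply this by $u_k-u_{k+1}\ge0$ and sum over $k$. We get
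$$\lambda\;u\cdot(\bar y-y)^+\le\sum_{k=1}^m u_{k+1}\,z(e_k)\le\lambda\;u\cdot z .$$
Dividing by $\lambda$ and rearranging gives $u\cdot\bar y\le(\lambda+\sigma)\,u\cdot y$. Taking the infimum over $\lambda$ proves (9).

If $\sigma=0$, then (10) follows from (9), because $\lambda(u)\le1$. Otherwise put $\eta=\varepsilon_\sigma(u)/\sigma$ and write $u=v+v'$, where $v_k=(u_k-\eta)^+$ and $v'_k=\min\{u_k,\eta\}$. Both $v$ and $v'$ are utilities of agent $i$. By (3),
$$u_{k+1}-\eta\le(1-\sigma)(u_k-\eta)\qquad(\forall k).$$
Hence $\lambda(v)\le1-\sigma$, and (9) gives $v\cdot(\bar y-y)\le0$.

Next, (5) implies $(1+\sigma)D_k\le\sigma(M_k+D_k)\le\sigma\,d(i)T$. Therefore
$$v'\cdot(\bar y-y)=\sum_{k=1}^m(v'_k-v'_{k+1})D_k\le\eta\,\frac{\sigma\,d(i)T}{1+\sigma}.$$
Adding the estimates for $v$ and $v'$ proves (10). $\square$

### 5.3 Nash equilibria and strategy-proofness

Call truth-telling *lexicographically optimal* for agent $i$ if every misreport that changes her row reduces her amount of the best good on which the row changes. In that case no misreport yields a different row that stochastically dominates the truthful one.

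Truth-telling is lexicographically optimal whenever $\sigma_i<1$. Indeed, if the first change were a gain at $e_k$, we would have $G_k>0=L_{k-1}$. This contradicts (8) with $\sigma=\sigma_i$ and $\lambda=1-\sigma_i$.

**COROLLARY 5.6.** *Suppose that no scarce good has agent $i$ as its only consumer, and put $w=\min_{j\ne i}d(j)$. Then truth-telling is lexicographically optimal for her, and it maximizes her expected utility whenever $\lambda(u)\le w/(d(i)+w)$. If in addition all demands are equal, no misreport multiplies her utility by more than $\max\{1,\lambda(u)+\frac12\}$.*

(Proof) Lemma 4.1(a) gives $\sigma_i\le d(i)/(d(i)+w)<1$. Now apply (9) and the observation above. $\square$

This contains [5, Theorem 6.3]. The hypothesis is weaker, as it places no condition on goods that last until time $T$.

**COROLLARY 5.7.** *Let $q$ be a positive integer with $\Delta(\rho)\ge q$; the choice $q=1$ is always allowed. The following hold at every profile.*

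(a) *If $d(i)T\le q$, then truth-telling is lexicographically optimal for agent $i$.*

(b) *If $d(i)=1$, then the ratio and the gain that she can achieve by a misreport are at most the two quantities in (1). In particular, truth-telling is dominant for her if $\lambda(u)\le q/(q+1)$.*

(Proof) In (a) we have $\lfloor q/T\rfloor\ge d(i)$, so Lemma 4.1(b) gives $\sigma_i<1$. In (b), the same lemma and $T\le1$ allow us to take $\sigma=1/(q+1)$ in Theorem 5.5. For this value, $\varepsilon_\sigma(u)/(1+\sigma)=\Gamma_q(u)$. $\square$

Part (a) extends [5, Theorem 6.5] to all integral polymatroids and to a range of multi-unit demands. It also gives a polymatroidal version of the lexicographic theorem of [12].

Part (b) implies both guarantees of [10, Theorem 3.1]. Indeed, for each acceptable good $e_k$,
$$\frac{u_{k+1}}{u_k}\le1-\frac gU,\qquad (q+1)u_{k+1}-q\,u_k\le U-(q+1)g .$$
The improvement can be exponential. For $h$ acceptable goods with $u_k=2^{-k}$, the condition of [10] requires $q\ge2^{h-1}-1$, whereas $q=1$ suffices here. Part (b) also extends the bound $3/2$ of [13] to all integral polymatroids.

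**COROLLARY 5.8.** *For $n\ge4$ unit-demand agents and $n$ goods in unit supply, PS is $r$-partially strategy-proof if and only if $r\le1/2$.*

(Proof) Sufficiency is Corollary 5.7(b) with $q=1$. For necessity we may assume $1/2<r<1$. In Example 2.1, give agent 1 a strict utility with $u_1=1$, $u_2=r$, $u_3=\delta$, $u_m=0$, and $\lambda(u)=r$. Her gain is at least $(r-\frac12)/(n-1)-\delta$, which is positive for small $\delta>0$. $\square$

## 6 TIGHTNESS

Fix values $u_1\ge\dots\ge u_h>0$, where $h\ge2$. We say that agent 1 *has utility $u$* if these are the values of her first $h$ goods and all remaining goods have value zero.

The constructions below have independent supplies and an outside option $o$, so $T=1$. We describe a ranking by the *list* of goods ranked above $o$. The true list of agent 1 is $(e_1,\dots,e_h)$. As in Example 2.1, she postpones a good in favor of the next one. This kind of manipulation also underlies the lower bounds in [7, 10, 13].

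### 6.1 The PS mechanism

**THEOREM 6.1.** *Consider either of the following classes of problems in which agent 1 has utility $u$.*

(a) *The problems with $\sigma_1\le\sigma$, for a given rational $\sigma\in(0,1]$.*

(b) *The unit-demand problems with $\Delta(\rho)\ge q$, for a given positive integer $q$. Here put $\sigma=1/(q+1)$.*

*Over the problems in the class and the misreports of agent 1, the PS solutions satisfy*
$$\sup\frac{u\cdot\bar P_1}{u\cdot P_1}=\max\{1,\lambda(u)+\sigma\},\qquad \sup\frac{u\cdot\bar P_1-u\cdot P_1}{d(1)T}=\frac{\varepsilon_\sigma(u)}{1+\sigma},$$
*where the first supremum is restricted to $u\cdot P_1>0$. Both values are approached with independent supplies and $T=1$.*

(Proof) The upper bounds follow from Theorem 5.5 and Lemma 4.1(b). A truthful report gives ratio one and gain zero. For the remaining lower bounds, fix $k<h$ and put $a=e_k$, $b=e_{k+1}$, and $\tau=1/(1+\sigma)$.

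Choose positive integers $p,\nu,Q$ with $p/\nu=\sigma$ as follows.

- In case (a), scale $p$ and $\nu$ so that $\nu\tau$ is an integer, and put $Q=\nu\tau$.
- In case (b), put $p=1$, $\nu=q+1$, and $Q=q$. Then $\nu\tau-Q=1/(q+2)$.

Let $K$ be a large integer such that $K\tau$ is an integer. Agent 1 has demand $p$, and all other agents have unit demands. The goods and the other agents are as follows.

- Good $a$ has supply $Q$, and there are $\nu-p$ *rivals* with list $(a)$.
- Good $b$ has supply $K\tau$, and there are $K$ agents with list $(b)$.
- Each $e_j$ with $j\le h$ and $j\ne k,k+1$ has supply $Q$, and there are $K$ agents with list $(e_j)$.
- In case (b) only, one rival has list $(c,a)$ instead of $(a)$. The extra good $c$ has supply $q$, and $q(q+2)-1$ further agents have list $(c)$. This rival therefore reaches $a$ at time $1/(q+2)<\tau$.

Suppose that agent 1 starts eating $a$ at a time $s_0\le\tau$. The rivals alone would consume only $Q-p\tau$ of $a$ by time $\tau$, so $a$ is still available at time $s_0$. It runs out at the time $s$ determined by
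$$p(s-s_0)+(\nu-p)s-(\nu\tau-Q)=Q.$$
Thus $s=\tau+\sigma s_0\in[\tau,1]$, and agent 1 receives $p(\tau-(1-\sigma)s_0)$ of $a$.

When she is truthful, the goods $e_j$ with $j\le h$ and $j\ne k,k+1$ run out by time $Q/K$. Hence $s_0\le Q/K$. Good $b$ runs out at time $\tau$, so she receives none of it. It follows that
$$u\cdot P_1\to p\tau u_k\qquad(K\to\infty).$$
For large $K$, every scarce good has at least $\nu-p$ consumers other than agent 1, so $\sigma_1\le\sigma$ by Lemma 4.1(a). In case (b), all supplies are at least $q$. So the problem belongs to the required class.

When she reports $(b,a)$, she eats $b$ until time $s_0=K\tau/(K+p)$, which tends to $\tau$. Hence
$$u\cdot\bar P_1\to p\tau\,(u_{k+1}+\sigma u_k).$$
The ratio tends to $u_{k+1}/u_k+\sigma$, and the gain divided by $d(1)T=p$ tends to $(u_{k+1}-(1-\sigma)u_k)/(1+\sigma)$. Maximizing each expression over $k$ completes the proof. $\square$

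### 6.2 Other efficient and envy-free mechanisms

The impossibility theorem of [10] shows that some utility in a given domain admits a manipulation. The next theorem applies to each utility separately.

**THEOREM 6.2.** *Let $q$ be a positive integer with $\Gamma_q(u)>0$, and let $\delta>0$. There are a unit-demand problem with $\Delta(\rho)\ge q$, in which agent 1 has utility $u$, and a misreport of agent 1 with the following property. If $P$ and $\bar P$ are any ordinally efficient and envy-free allocations for the true and the misreported profile, respectively, then*
$$u\cdot\bar P_1-u\cdot P_1\ge\frac{q+2}{2q+2}\,\Gamma_q(u)-\delta .$$

(Proof) Let $k<h$ attain the maximum in the definition of $\Gamma_q(u)$, and put $a=e_k$ and $b=e_{k+1}$. For a large integer $K\ge q$, take the following problem.

- Good $a$ has supply $q$, and there are $q-1$ agents with list $(a)$.
- Good $b$ has supply $K$, and there are $2K$ agents with list $(b)$.
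- Each $e_j$ with $j\le h$ and $j\ne k,k+1$ has supply $q$, and there are $K$ agents with list $(e_j)$.
- One further agent, agent 2, has list $(b,a)$.

The misreport of agent 1 is $(b,a)$.

A nonnegative matrix is feasible here exactly when its rows sum to one and no supply is exceeded. Ordinal efficiency therefore implies that nobody holds a good ranked below $o$. It also implies that nobody holds a good while a better one has unassigned supply.

(I) Consider $P$. The agents with one-element lists envy neither agent 1 nor agent 2. Hence $P(2,b)\le1/2$, and $P(1,e_j)\le q/K$ for $j\le h$ with $j\ne k,k+1$.

We claim that $P(1,b)=0$. Otherwise $P(2,a)=0$, since agents 1 and 2 could both gain by an exchange. The assigned amount of $a$ is then at most $q-1+P(1,a)<q$. This is impossible, because agent 1 holds $b$ and prefers $a$.

Put $\alpha=P(1,a)$. By envy-freeness, each agent with list $(a)$ holds at least $\alpha$ of $a$, and $P(2,a)+P(2,b)\ge\alpha$. The supply of $a$ now gives $(q+1)\alpha-\frac12\le q$. Therefore
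$$u\cdot P_1\le\frac{2q+1}{2q+2}\,u_k+\frac{hq\,u_1}{K}.\tag{11}$$

(II) Consider $\bar P$. Only the $2K+2$ agents who rank $b$ first can hold it. By envy-freeness they hold equal amounts $\beta<1$. By efficiency $b$ is then fully assigned, so $\beta=K/(2K+2)<1/2$. Envy-freeness also implies that agents 1 and 2 hold the same amount $\bar\alpha$ of $a$.

We claim that $\bar\alpha\ge1/2$. This is clear if $\bar\alpha+\beta=1$. Otherwise agent 1 holds some of $o$, so $a$ is fully assigned. Each agent with list $(a)$ holds at most $\bar\alpha+\beta$ of $a$, since agent 2 does not envy her. Hence
$$q\le2\bar\alpha+(q-1)\big(\bar\alpha+\tfrac12\big),$$
which again gives $\bar\alpha\ge1/2$. Therefore
$$u\cdot\bar P_1\ge\frac12\,u_k+\frac{K}{2K+2}\,u_{k+1}.\tag{12}$$

As $K\to\infty$, the right-hand side of (12) minus that of (11) tends to
$$\frac{(q+1)u_{k+1}-q\,u_k}{2q+2}=\frac{q+2}{2q+2}\,\Gamma_q(u).$$
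A sufficiently large $K$ gives the claim. $\square$

**COROLLARY 6.3.** *Fix $u$ and a positive integer $q$. Consider all unit-demand problems with $\Delta(\rho)\ge q$ in which agent 1 has utility $u$. The following are equivalent.*

(a) *$\lambda(u)\le q/(q+1)$.*

(b) *Under PS, truth-telling is optimal for agent 1 in all these problems.*

(c) *Under some ordinally efficient and envy-free ordinal mechanism, truth-telling is optimal for agent 1 in all these problems.*

(Proof) Corollary 5.7(b) shows that (a) implies (b). PS is ordinally efficient and envy-free, so (b) implies (c). If (a) fails, then $\Gamma_q(u)>0$, and Theorem 6.2 shows that (c) fails. $\square$

The unit-demand problems constructed in this section have independent supplies of at least $q$ and an outside option. So Theorem 6.1(b), Theorem 6.2, and Corollary 6.3 also hold for the class considered in [10], in which all positive marginal ranks on the ordinary goods are at least $q$.

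## 7 CONCLUDING REMARKS

We have obtained the following for the PS mechanism with polymatroidal supplies.

1. Multiplicative and additive bounds on manipulation that hold at every profile and imply both incentive theorems of [5] (Theorem 5.5).
2. Worst-case tightness of both bounds for every utility vector (Theorem 6.1).
3. The exact set of utilities for which truth-telling is dominant in all unit-demand problems with $\Delta(\rho)\ge q$. No ordinally efficient and envy-free ordinal mechanism enlarges this set (Corollary 6.3).

The tightness statements concern classes of problems. A fixed polymatroid or a fixed number of agents may allow better bounds, as in [8]. When $\Gamma_q(u)>0$, Theorem 6.2 leaves a factor of $(2q+2)/(q+2)<2$ between the worst-case gain under PS and the lower bound for other efficient and envy-free mechanisms. We do not know whether PS minimizes that gain exactly.
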